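# Out-of-Distribution Generalization of Deep In-Context Learners: An Accuracy–Specialization Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-context learning (ICL) often succeeds on tasks that never occur in pre-training. For one layer of linear attention this is explained by a span law: the trained model solves exactly the tasks in the linear span of its training tasks. A deeper model can recognize the nonlinear shape of its training tasks and specialize to it, so the law has no evident reason to survive depth. We determine when it does for $L$-layer linear attention with unconstrained weights. Let $D=(3^L-1)/2$ and let $n$ be the prompt length. With noiseless labels, we prove that every near-optimal model generalizes to the whole span, for every scale-invariant task family of dimension at least $D$. For a union of orthogonal subspaces and $L\ge2$, the optimal model generalizes if and only if the noise variance is $o(n^{2-D})$. More generally, accuracy and specialization draw on the same budget. At noise variance $n^{-a}$, the number of random $r$-dimensional task subspaces needed to generalize to all of $\mathbb R^d$ is of order $(d/r)^{\max\{D-\lceil a\rceil,1\}}$.

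## 1 Introduction

Transformers can solve a new task from a few examples placed in the prompt, with no change to their weights. This ability, in-context learning (ICL), matters most when the task is out of distribution (OOD), and the evidence on that case is mixed. Transformers trained on regression tolerate many shifts of the task [GTLV22, ZFB24], yet in other experiments they fall back on a pre-training task [YDT23, WWYW25]. The outcome depends on the diversity of the pre-training tasks [RPCG23, GSNS25].

Kwon et al. [KXY+25, KXY+26] proposed a geometric explanation, which we call the *span law*: ICL generalizes to the linear span of the training tasks and no further. They proved it for one layer of linear attention trained on a union of subspaces, and observed it in GPT-2 trained on noiseless labels. Their proof works because one layer sees only the second moment of the task distribution, and so cannot tell a union of subspaces from its span. A deeper model can tell them apart, and it can be correct on the training subspaces while being wrong between them. Indeed, a recent account treats generalization to new tasks as underfitting that is lost as the training loss is minimized [TS26]. It is therefore unclear whether the span law is a property of ICL or an artifact of using one layer.

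In this work, we answer this question for deep linear attention, with no structure imposed on the weights. An $L$-layer model estimates the task by a polynomial of degree $D=(3^L-1)/2$ in the Gram matrix of its $n$ examples. Our contributions are as follows:

- **The Span Law Holds at Depth Without Noise.** For every scale-invariant task family of dimension at least $D$, we bound the test risk anywhere in the span by the training risk, simultaneously for all weights. Every near-optimal model therefore generalizes to the span. The family may be curved and may have far smaller dimension than its span. For two orthogonal subspaces, our condition on the depth is sharp to within one layer.
- **The Span Law Fails Above a Sharp Noise Level.** In the model of [KXY+25] with $L\ge2$, the optimal transformer generalizes to the span if and only if $\sigma^2n^{D-2}\to0$. In particular, any fixed positive noise breaks the law at two layers.
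- **Label Precision Substitutes for Task Diversity.** At noise variance $n^{-a}$, the optimal model needs on the order of $(d/r)^{\max\{D-\lceil a\rceil,1\}}$ random $r$-dimensional subspaces to generalize to every task.

One mechanism lies behind all three results. Each of the model's $D$ degrees can be spent on a step of gradient descent or on recognizing the training family. Precise labels reward the former, and nothing is then left for the latter.

## 2 Problem Setup

We first describe the prompts and give an example of what depth changes. We then specify the architecture and the task distributions.

### 2.1 Preliminaries

**Notation.** Norms are Euclidean or Frobenius, and $J_h$ is the Jacobian of a map $h$. The constants $C$ and $n_0$ depend only on the dimension $d$, the depth $L$ and the training distribution, and may change between lines. A constant $C_w$ may also depend on $w$. None of them depends on the weights, width, prompt length or noise level.

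**ICL Setup.** A prompt for a task $w\in\mathbb R^d$ has tokens $z_i=(x_i,y_i)$ for $i\le n$ and a query $z_{n+1}=(x_{n+1},0)$, where
$$y_i=w^\top x_i+\sigma\eta_i,\qquad x_i\sim\mathcal N(0,I_d),\qquad \eta_i\sim\mathcal N(0,1),$$
and all $x_i,\eta_i$ are independent. The noise level $\sigma\in[0,1]$ may depend on $n$. The Gram matrix of the examples is
$$G=\frac1n\sum_{i\le n}z_iz_i^\top=\begin{bmatrix}S&b\\ b^\top&c\end{bmatrix},$$
which we also write as $(S,b,c)$.

### 2.2 Case Study: Can Depth Break the Span Law?

Let the training tasks lie in two orthogonal subspaces with projectors $\Pi_1,\Pi_2$. Two layers can compute the estimator
$$\widehat w=b+t\,\|\Pi_2b\|^2\,\Pi_1b .$$
As $n\to\infty$, it tends to $w+t\|\Pi_2w\|^2\Pi_1w$. For every $t\ne0$, this is correct on both training subspaces and wrong at every angle strictly between them. Vanishing training risk therefore does not imply generalization to the span. A small negative $t$ is even useful, because it suppresses noise in the inactive subspace. We must decide whether the best model uses such terms.

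### 2.3 Multi-Layer Linear Attention

We stack $L$ masked linear attention layers of width $d_h$ with $H$ heads. Starting from $h_i^0=W_Ez_i$, let
$$h_i^{\ell+1}=h_i^\ell+\sum_{\alpha=1}^HW_V^{\ell,\alpha}\Big(\frac1n\sum_{j\le n}h_j^\ell h_j^{\ell\top}\Big)W_{KQ}^{\ell,\alpha}h_i^\ell,\qquad \widehat y=w_{\rm out}^\top h_{n+1}^L .$$
All weights are arbitrary. Set $D=(3^L-1)/2$. Lemma 12 establishes three facts.

1. Every model predicts $\widehat y=x_{n+1}^\top P(G)$ for a vector-valued polynomial $P$ of degree at most $D$. We identify the model with $P$.
2. If $d_h\ge3d+2$ and $H\ge3$, the architecture can run $D$ steps of gradient descent inside the range of any orthogonal projector $\Pi$:
$$P_\Pi(G)=\sum_{j<D}(\Pi-\Pi S\Pi)^j\,\Pi b .$$
3. If $d_h$ and $H$ are large enough in terms of $d$ and $L$, every $P$ of degree at most $D$ occurs. We then call the architecture *wide*.

### 2.4 ICL with Linear Regression

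**Training Distribution.** Tasks are drawn from a distribution $\mu$ with finite moments of all orders. Let $M$ be the smallest real algebraic set containing its support. We assume that $M$ is a cone, which holds whenever the support is closed under positive scaling. Let $W=\operatorname{span}(M)$, with projector $\Pi$.

The *task dimension* $r$ is the smallest dimension of an irreducible component of $M$. For a union of $r$-dimensional subspaces in any position, it is $r$. For rank-one $k\times k$ matrices it is $2k-1$, although $W$ has dimension $k^2$. In general, $r\ge D$ whenever $\mu$ gives no mass to algebraic sets of dimension below $D$.

**Testing Distribution.** We test on a fixed task $w$ with $m$ examples, normalizing attention by $m$. The expected squared prediction error is $\sigma^2+\mathcal R_m(P;w)$, where
$$\mathcal R_m(P;w)=\mathbb E\|P(G)-w\|^2 .$$
The training risk is $\mathcal L_n(P)=\mathbb E_{w\sim\mu}\mathcal R_n(P;w)$.

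The *optimal model* $P_n^\star$ minimizes $\mathcal L_n$ over a wide architecture. For $r\ge D$ and $n\ge n_0$, the risk $\mathcal L_n$ is a strictly convex quadratic in $P$ (Appendix B.1). So $P_n^\star$ is unique, and it is also the limit obtained by adding $\epsilon I_d$ to the task covariances and letting $\epsilon\to0$, as in [KXY+25].

## 3 Main Results

### 3.1 Deep Transformers Generalize to the Span When Trained Without Noise

Our main result converts training risk into test risk anywhere in the span.

> **Theorem 1 (Test Risk in the Span).** Suppose $r\ge D$. Every $L$-layer model $P$, of any width and with any weights, satisfies
> $$\mathcal R_m(P;w)\le C(1+\|w\|)^{4D}\Big(n^{D-1}\mathcal L_n(P)+\sigma^2n^{D-2}+\frac1n\Big)$$
> for all $w\in W$ and all $m\ge n\ge n_0$.

The gradient descent model $P_\Pi$ has training risk $O(n^{-D}+\sigma^2/n)$. Any model that competes with it makes the right side small.

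> **Corollary 2 (The Span Law).** Suppose $r\ge D$ and $\sigma^2n^{D-2}\to0$, and let $m\ge n\to\infty$.
>
> (a) Fix $d_h\ge3d+2$ and $H\ge3$. If $P_n$ has training risk within a constant factor of the infimum over this architecture, then $\mathcal R_m(P_n;w)\to0$ for every $w\in W$. For $\sigma=0$ the rate is $O(1/n)$.
>
> (b) The optimal model satisfies $\mathcal R_m(P_n^\star;w)\to\operatorname{dist}(w,W)^2$ for every $w\in\mathbb R^d$.

Part (b) extends both limits of [KXY+25] to depth. The risk is zero between the training subspaces, and it averages to $r\sin^2\theta$ at angle $\theta$ from a single training subspace. For $L=1$ the noise condition always holds. The corollary also covers curved families: a model trained only on rank-one matrices learns matrices of every rank, even though $2\times2$ minors, which it can compute, would reveal the difference.

We give some intuition and defer the proof to Appendix B.2. Take $\sigma=0$ and expand $P-P_\Pi$ in powers of $S-I$, which has size $n^{-1/2}$. To reach training risk $O(n^{-D})$, the terms of order below $D$ must nearly vanish on $M$. This requirement can be tested on $D-1$ examples at a time. For fixed examples, it is a *linear* equation in $(w,\|w\|^2)$.

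Since $D-1<r$, many training tasks fit those examples, enough to extend the equation from each component of $M$ to that component's span. A second argument shows that the large-prompt limit of $P-P_\Pi$ is invariant under translation along each of these spans, and hence along their sum.

Appendix A shows that the condition $r\ge D$ cannot be dropped. It also shows that a number of training prompts independent of $n$ suffices.

### 3.2 Deep Transformers Cannot Generalize Above a Sharp Noise Level

We now show that the noise condition is necessary, in the original setting of [KXY+25]. Let $V_1,\dots,V_K$ be mutually orthogonal $r$-dimensional subspaces with projectors $\Pi_l$, and let $\mu=\frac1K\sum_l\mathcal N(0,\Pi_l)$.

> **Theorem 3 (Sharp Noise Threshold).** Suppose $K\ge2$, $L\ge2$ and $r\ge D$. Then $\mathcal R_n(P_n^\star;w)\to0$ for all $w\in W$ if and only if $\sigma^2n^{D-2}\to0$. Along any sequence of $n$ on which $\sigma^2n^{D-2}$ is bounded away from zero,
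> $$\liminf_n\ \mathbb E_{w\sim\nu}\mathcal R_n(P_n^\star;w)>0$$
> for every distribution $\nu$ with a density on $W$. Moreover, for $\sigma=0$ some fixed model has training risk $O(n^{1-D})$ and fails on almost every task in $W$.

The proof is in Appendix B.3. For two layers, the span law holds exactly when $\sigma=o(1/n)$. The last statement shows that the factor $n^{D-1}$ in Theorem 1 is optimal.

The reason for the failure is statistical. By the Cramér–Rao inequality, a model that is unbiased throughout $W$ pays at least $\sigma^2\dim(W)/n$ on its training tasks. A refined version of the cubic term in Section 2.2 pays less, at an extra cost of order $n^{1-D}$. Once the saving exceeds this cost, the optimal model must be biased.

### 3.3 Label Precision Substitutes for Task Diversity

Noise does not rule out generalization, but it raises the diversity required. Let $V_1,\dots,V_K$ be independent uniformly random $r$-dimensional subspaces of $\mathbb R^d$. Let $\mu=\frac1K\sum_l\mathcal N(m_l,\Pi_l)$, where each mean $m_l$ is drawn independently from a density on $V_l$. The means serve only to break the symmetry $w\mapsto-w$.

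> **Theorem 4 (Task Diversity at Every Noise Level).** Suppose $D\le r<d$ and $\sigma^2=n^{-a}$ with $a\ge0$. Set $e=\max\{D-\lceil a\rceil,1\}$. Almost surely, the following hold.
>
> (a) If $K\ge(3Dd/r)^e$, then for all $w\in\mathbb R^d$ and $n\ge n_0$, every model satisfies
> $$\mathcal R_n(P;w)\le C_w\,n^{D-e}\big(\mathcal L_n(P)+\sigma^2/n+n^{-D}\big).$$
> In particular, $\mathcal R_n(P_n^\star;w)\to0$ for every $w\in\mathbb R^d$.
>
> (b) If $K\le(d/2r)^e$, then $\liminf_n\mathbb E_{w\sim\nu}\mathcal R_n(P_n^\star;w)>0$ for every $\nu$ with a density on $\mathbb R^d$.

The proof is in Appendix B.4. The two bounds match up to a factor depending only on $L$. For two layers, the threshold is $(d/r)^4$ at constant noise, $(d/r)^3$ at $\sigma^2=1/n$, and $(d/r)^2$ at $\sigma^2=1/n^2$. Without noise, Corollary 2 places it at exactly $\lceil d/r\rceil$.

In general, a model that is accurate to order $k$ in $S-I$ has only degree $D-k+1$ left for detecting the training subspaces. The two parts of the theorem count the subspaces needed to defeat every test of that degree.

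## 4 Conclusion and Related Work

We showed that the span law holds for deep linear attention when labels are precise, and we identified the noise level and the task diversity at which it breaks. In the noiseless case, fitting the training tasks more accurately is what forces OOD generalization.

Our results have limits. The constants are not explicit in $d$, and we study minimizers and near-minimizers without analyzing training dynamics. We do not cover softmax attention, so the GPT-2 experiments of [KXY+25] remain outside the theory. We close by discussing related work.

**ICL with Linear Attention.** The optimal single layer performs one step of preconditioned gradient descent [ACDS23, MHM24, ZFB24, LRO24]. Deep linear transformers remain linear in the query [VOSG24]. They can run Newton-type iterations [FCJS24, GYW+24], and the exponential growth of their degree has been used for depth lower bounds [GSR+24]. Lemma 12 is a form of these ideas. Our contribution concerns what near-optimal weights must do away from the training tasks.

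**Empirical Studies of Task Diversity.** Raventós et al. [RPCG23] and Goddard et al. [GSNS25] found transitions from specialized to general ICL as diversity grows. The latter also observed that label noise moves the transition toward greater diversity. Theorem 4 proves an effect in the same direction for a different model. Turnbull and Simon [TS26] use kernel machines to describe the generalizing solution as a low-degree truncation of the memorizing one.

**Theoretical Studies of OOD Generalization.** The closest works are [KXY+25, KXY+26], which treat one layer. For that case, [LLZ+24, LZLP25] give high-dimensional formulas for the effects of diversity and of train–test mismatch. Gatmiry et al. [GSR+24] study deep models under shifts of the feature covariance. Kalavasis et al. [KZZ24] prove transfer inequalities for polynomials under continuous training distributions. In Theorem 1 the tasks may satisfy low-degree equations, so polynomial extrapolation in $w$ alone is false, as Section 2.2 shows.

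**Algebraic and Statistical Tools.** Step 2 of Proposition 10 adapts the classical fact that general linear sections of a nondegenerate irreducible variety are nondegenerate [Har92]. Lemma 11 uses the information inequality as in the theory of superefficiency [LC98]. Exact counts of the forms vanishing on generic subspaces are studied in [CCG10]; we need only elementary bounds.

## A Additional Results

### A.1 Can the Condition on the Depth Be Removed?

> **Proposition 5 (Failure at Large Depth).** In the setting of Section 3.2, let $K=2$, $\sigma=0$, $D\ge2r+2$ and $n\ge d$. For every $w\in W\setminus(V_1\cup V_2)$, a wide architecture has global minimizers of $\mathcal L_n$ with arbitrarily large risk at $w$.

*Proof.* Let $\delta_l(G)$ be the determinant of $G$ compressed to $V_l\oplus\mathbb R$, where the last summand is the label coordinate. It has degree $r+1$. For a task $w'\in V_l$, the compression has the kernel vector $(w',-1)$. Hence $\delta_1\delta_2$ vanishes on every training prompt.

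For the task $w$ and $S=I$, this product equals $\|\Pi_1w\|^2\|\Pi_2w\|^2\ne0$. Since $S$ has a density, the product is almost surely nonzero on test prompts. Add a large multiple of it to one coordinate of any minimizer. ∎

An extra layer replaces $D$ by $3D+1$. So at most one depth falls between the range $D\le r$ of Theorem 1 and the range $D\ge2r+2$.

### A.2 Result with Finitely Many Training Prompts

> **Proposition 6 (Empirical Risk Minimization).** Let $r\ge D$, $\sigma=0$, $n\ge n_0$ and $\delta\in(0,1)$. Draw $B\ge C/\delta$ independent training prompts. With probability at least $1-\delta$, every model whose empirical squared loss is at most that of $P_\Pi$ satisfies
> $$\mathcal R_m(P;w)\le \frac{C(1+\|w\|)^{4D}}{\delta n}\qquad\text{for all }w\in W,\ m\ge n.$$

*Proof.* The functions $f=x_{n+1}^\top Q(G)$ with $\deg Q\le D$ form a linear space whose dimension is bounded independently of $n$. Gaussian hypercontractivity gives $\mathbb E[f^4|w]\le C\,\mathbb E[f^2|w]^2$. The function $\mathbb E[f^2|w]$ is a polynomial of degree at most $4D$ in $w$, and the $L^1(\mu)$ and $L^2(\mu)$ norms are equivalent on such polynomials. Hence $\mathbb Ef^4\le C(\mathbb Ef^2)^2$.

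Apply Chebyshev's inequality to the empirical Gram matrix of an orthonormal basis. With probability $1-\delta/2$, the empirical mean of $f^2$ is at least $\frac12\mathbb Ef^2$ for all $f$. By Markov's inequality and (2) below, with probability $1-\delta/2$ the empirical loss of $P_\Pi$ is at most $Cn^{-D}/\delta$. Taking $Q=P-P_\Pi$ and using the triangle inequality gives $\mathcal L_n(P)\le Cn^{-D}/\delta$. Now apply Theorem 1. ∎

## B Deferred Proofs

Appendix B.1 relates the risk to an algebraic condition. Appendices B.2–B.4 prove the main results, and Appendix B.5 treats the architecture.

### B.1 Supporting Results

Define
$$G(S,w)=(S,\ Sw,\ w^\top Sw),\qquad G_w=G(I,w),\qquad E=(0,0,1).$$
Let $\Lambda_w=\{G(S,w):S=S^\top\}$. This linear space is spanned by the matrices $zz^\top$ with $z=(x,w^\top x)$.

Put $\Delta=S-I$, $\xi=\frac1n\sum_i\eta_ix_i$ and $\zeta=\frac1n\sum_i\eta_i^2-1$. Each is $O(n^{-1/2})$ in every $L^p$ with $p<\infty$. A prompt with task $w$ has
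$$G=G(I+\Delta,w)+\sigma^2E+(0,\ \sigma\xi,\ 2\sigma w^\top\xi+\sigma^2\zeta).\tag{1}$$
If $\Pi'$ is an orthogonal projector and $w$ lies in its range, a telescoping sum gives
$$P_{\Pi'}(G)-w=-(-\Pi'\Delta\Pi')^Dw+\sigma\sum_{j<D}(-\Pi'\Delta\Pi')^j\Pi'\xi .\tag{2}$$
Thus $\mathcal L_n(P_{\Pi'})\le C(n^{-D}+\sigma^2/n)$ whenever the range contains $W$. In that case $Q=P-P_{\Pi'}$ satisfies, under the training distribution,
$$\mathbb E\|Q(G)\|^2\le C\mathcal E,\qquad \mathcal E:=\mathcal L_n(P)+\sigma^2/n+n^{-D}.\tag{3}$$

For a polynomial $Q$ of degree at most $D$, write $Q^\sigma(G)=Q(G+\sigma^2E)$, and expand
$$Q(G(I+\Delta,w))=\sum_{j=0}^DQ_j(\Delta;w),$$
where $Q_j$ is homogeneous of degree $j$ in $\Delta$. It has degree at most $2D$ in $w$. Let $|Q_j(\cdot;w)|$ be the norm of its coefficient vector as a polynomial in $\Delta$, and set $\|Q\|_j^2=\mathbb E_\mu|Q_j(\cdot;w)|^2$.

We call $Q$ *$k$-flat at $w$* if $Q_j(\cdot;w)=0$ for all $j<k$. Thus $\sum_{j<k}\|Q\|_j^2=0$ exactly when $Q$ is $k$-flat at every point of $M$. Vector-valued polynomials are treated one coordinate at a time.

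**Lemma 7 (Risk Controls Flatness).** For $n\ge n_0$, all $Q$ of degree at most $D$, and all $0\le i,j\le D$,
$$n^{-j}(\sigma^4/n)^i\,\|\partial_c^iQ^\sigma\|_j^2\le C\,\mathbb E\|Q(G)\|^2,$$
where the expectation is under the training distribution and $0^0=1$.

*Proof.* The variables $(\Delta,\xi,\zeta)$ are the entries of the centered sample covariance of the standard Gaussian vectors $(x_i,\eta_i)$. So $\sqrt n(\Delta,\xi,\zeta)$ converges, with all moments, to a nondegenerate Gaussian vector. For $n\ge n_0$, the second moment of any polynomial of degree at most $D$ in this vector is therefore at least a constant times the sum of its squared coefficients.

For fixed $w$, (1) makes $Q(G)$ such a polynomial. Its terms that do not involve $\xi$ are
$$\sum_{i,j}\frac{(\sigma^2\zeta)^i}{i!}\,(\partial_c^iQ^\sigma)_j(\Delta;w).$$
Keep one pair $(i,j)$ and integrate over $w$. ∎

Next we express flatness through a few examples at a time. Let $q$ be the symmetric $D$-linear form on pairs $(G,\tau)$ with $q((G,1),\dots,(G,1))=Q(G)$, and put $\gamma_w=(G_w,1)$. Fix $1\le k\le D+1$ and $e=D-k+1$. For examples $z=(z_1,\dots,z_{k-1})$ and $\tau\in\mathbb R^{k-1}$, define
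$$A(z)=\{w:x_i^\top w=y_i\text{ for all }i<k\},$$
$$\Phi_{z,\tau}(w)=q\big(\underbrace{\gamma_w,\dots,\gamma_w}_{e},(z_1z_1^\top,\tau_1),\dots,(z_{k-1}z_{k-1}^\top,\tau_{k-1})\big).$$
The function $\Phi_{z,\tau}$ is a polynomial of degree at most $e$ in $(w,\|w\|^2)$.

**Lemma 8 (Polarization).** For any degree bound $D\ge0$, the polynomial $Q$ is $k$-flat at $w$ if and only if $\Phi_{z,\tau}(w)=0$ for all $\tau$ and all $z$ with $w\in A(z)$.

*Proof.* Powers inside $q$ denote repeated arguments. For $Y\in\Lambda_w$,
$$Q(G_w+Y)=\sum_j\binom Dj\,q\big(\gamma_w^{D-j},(Y,0)^j\big).$$
So $k$-flatness says that $q(\gamma_w^{D-j},\cdot)$ vanishes on $(\Lambda_w\times\{0\})^j$ for all $j<k$. Since $\gamma_w$ and $\Lambda_w\times\{0\}$ together span $\Lambda_w\times\mathbb R$, this is equivalent to $q(\gamma_w^e,\cdot)$ vanishing on $(\Lambda_w\times\mathbb R)^{k-1}$. The pairs $(z_iz_i^\top,\tau_i)$ with $y_i=w^\top x_i$ span $\Lambda_w\times\mathbb R$. ∎

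**Lemma 9 (No Low-Degree Identities).** Let $M'$ contain a smooth manifold of dimension at least $t$. A polynomial of degree at most $t$ that vanishes on $\Lambda_w$ for every $w\in M'$ is zero.

*Proof.* Use Lemma 8 with degree bound $t$ and $k=t+1$. Then $\Phi_{z,\tau}$ does not depend on $w$, and it vanishes whenever $A(z)$ meets $M'$. Choose $x_1,\dots,x_t$ that are independent as functionals on a tangent space of the manifold. By the implicit function theorem, $A(z)$ meets $M'$ for an open set of $z$. Hence $\Phi_{z,\tau}=0$ for all $z$ and $\tau$, and $q=0$. ∎

For $r\ge D$, it follows that $(\sum_{j\le D}\|Q\|_j^2)^{1/2}$ is a norm. Lemma 7 then shows that $\mathcal L_n$ is strictly convex.

We will also use the following elementary fact.

> (∗) A linear map on a finite-dimensional space that vanishes on the kernel of a seminorm is bounded by a constant times that seminorm.

### B.2 Proof of Theorem 1 and Corollary 2

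The core of the proof is the following rigidity statement.

**Proposition 10 (Rigidity).** Suppose $r\ge D$. If $Q$ has degree at most $D$ and is $D$-flat at every point of $M$, then $Q(I,b,c)=0$ for all $b\in W$ and $c\in\mathbb R$.

*Proof.* We use two standard facts [BCR98]. The regular points of an irreducible real algebraic set form a nonempty Zariski-open subset, which is a smooth manifold of the same dimension as the set. Also, products of irreducible sets are irreducible.

Let $M'$ be an irreducible component of $M$, with span $W'$ of dimension $s$. It is a cone: the Zariski closure of the image of $\mathbb R\times M'$ under scalar multiplication is irreducible and lies between $M'$ and $M$.

Set $j=D-1$ and apply Lemma 8 with $k=D$. Then
$$\Phi_{z,\tau}(w)=\alpha+\beta^\top w+\kappa\|w\|^2$$
vanishes on $M'\cap A(z)$, and $\alpha,\beta,\kappa$ are polynomials in $(z,\tau)$. Write $z=(X,y)$ with $X\in\mathbb R^{j\times d}$.

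**Step 1: $Q$ does not depend on $c$.** Take a regular point $p\ne0$ of $M'$. Since $\dim M'\ge j+1$, some $X_0$ satisfies $X_0p=0$ and maps the tangent space $T_pM'$ onto $\mathbb R^j$.

By the implicit function theorem, for every $(X,y)$ near $(X_0,0)$ and every $t\in(0,1]$, there is $w_t\in M'$ with $Xw_t=ty$ and $\|w_t\|\ge\|p\|/2$. The points $w_t/t$ lie in $M'\cap A(z)$ and are unbounded, so $\kappa=0$.

This holds on an open set of $z$, hence identically. As
$$\kappa=q\big((E,0),(z_1z_1^\top,\tau_1),\dots,(z_jz_j^\top,\tau_j)\big),$$
we obtain $q((E,0),\cdot)=0$, that is, $\partial_cQ=0$. From now on we write $Q=Q(S,b)$, and $\Phi_{z,\tau}$ is affine in $w$.

**Step 2: $Q$ is $D$-flat on $W'$.** We first find affinely independent regular points $p_0,\dots,p_{s-j}$ of $M'$ such that $U=\operatorname{span}\{p_l-p_0\}$ satisfies
$$T_{p_i}M'+U=W'\qquad\text{for every }i.\tag{4}$$
Affine independence and each condition in (4) are rank conditions, so they are Zariski-open. By irreducibility, it suffices to satisfy each one separately.

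For the $i$th condition, fix $p_i$ and choose the other points one at a time. Take each outside the affine span of $p_i+T_{p_i}M'$ and the earlier points, as long as that span is smaller than $W'$. This is possible because the regular points have affine hull $W'$. Since $\dim T_{p_i}M'\ge j$, the $s-j$ choices suffice. Affine independence is obtained in the same way.

Choose $z_0=(X_0,y_0)$ with $A(z_0)\cap W'=p_0+U$. By (4), $X_0$ maps each $T_{p_i}M'$ onto $\mathbb R^j$. So for $z$ near $z_0$, the set $M'\cap A(z)$ contains a point near each $p_i$. These $s-j+1$ points are affinely independent, and so they affinely span $W'\cap A(z)$. Hence $\Phi_{z,\tau}$ vanishes on $W'\cap A(z)$.

The polynomial $(X,w)\mapsto\Phi_{(X,Xw),\tau}(w)$ therefore vanishes near $(X_0,p_0)$ in $\mathbb R^{j\times d}\times W'$, and thus identically. Lemma 8 completes this step.

**Step 3: $Q(I,\cdot)$ is invariant under translation by $W'$.** By Step 2,
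$$Q(I+\Delta,(I+\Delta)w)=Q_D(\Delta;w)\qquad\text{for }w\in W'.$$
Differentiate in $w$ along a unit vector $v\in W'$:
$$\nabla_bQ\big(I+\Delta,(I+\Delta)w\big)^\top(I+\Delta)v=\partial_vQ_D(\Delta;w).\tag{5}$$
The left side vanishes when $\Delta v=-v$. The right side is homogeneous in $\Delta$, so it vanishes whenever $\Delta v=\lambda v$ with $\lambda\ne0$. By continuity it also vanishes when $\Delta v=0$.

The condition $\Delta v=0$ means that $I+\Delta=vv^\top+S'$ for a symmetric operator $S'$ on $v^\perp$. For such $\Delta$, (5) gives
$$v^\top\nabla_bQ(vv^\top+S',\ tv+S'w')=0\qquad\text{for all }t\in\mathbb R,\ w'\in W'\cap v^\perp .$$
For fixed $t$, the polynomial $(S',b')\mapsto v^\top\nabla_bQ(vv^\top+S',tv+b')$ has degree at most $D-1$. Moreover, $\dim(W'\cap v^\perp)\ge D-1$. Lemma 9, applied in the space $v^\perp$, shows that this polynomial is zero. Taking $S'$ to be the identity gives $v^\top\nabla_bQ(I,b)=0$ for **all** $b\in\mathbb R^d$.

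**Step 4: Combining the components.** By Step 3, $Q(I,\cdot)$ is invariant under translation by the span of each component, and hence by their sum $W$. Finally, $Q(I,0)=0$ because $0\in M$. ∎

*Proof of Theorem 1.* Let $Q=P-P_\Pi$. Lemma 7 and (3) give $\|Q^\sigma\|_j^2\le Cn^j\mathcal E$ for every $j$.

Since these seminorms together form a norm, the coefficients of $Q^\sigma$ have squared norm at most $Cn^D\mathcal E$. By Proposition 10 and (∗),
$$\text{the coefficients of }(b,c)\mapsto Q^\sigma(I,b,c)\text{ on }W\times\mathbb R\text{ have squared norm at most }Cn^{D-1}\mathcal E.\tag{6}$$

On a test prompt of length $m$, (1) shows that $G-\sigma^2E-G_w$ is $O((1+\|w\|)^2m^{-1/2})$ in every $L^p$. Therefore, for every $w\in\mathbb R^d$,
$$\mathbb E\|Q(G)\|^2\le2\|Q^\sigma(G_w)\|^2+C(1+\|w\|)^{4D}\,\frac{n^D\mathcal E}{m}.\tag{7}$$
For $w\in W$ and $m\ge n$, (6) bounds the right side by $C(1+\|w\|)^{4D}n^{D-1}\mathcal E$. By (2), $\mathcal R_m(P_\Pi;w)\le C(1+\|w\|)^2/n$. The triangle inequality gives the theorem. ∎

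*Proof of Corollary 2.* Part (a) follows from Theorem 1, since the architecture contains $P_\Pi$.

For (b), note that during training the vectors $(I-\Pi)x_i$ are independent of $w$ and of all $(\Pi x_i,y_i)$. Averaging $P(G)$ over them and then applying $\Pi$ cannot increase $\mathcal L_n$. By Isserlis' formula, the result is a polynomial of degree at most $D$ in $(\Pi S\Pi,\Pi b,c)$. By uniqueness, $P_n^\star$ has this form and takes values in $W$.

For $Q=P_n^\star-P_\Pi$ and any $w$, it follows that $Q^\sigma(G_w)=Q^\sigma(I,\Pi w,\|w\|^2)$. Since $n^{D-1}\mathcal E\to0$, (6) and (7) give $Q(G)\to0$ in $L^2$. Finally, $P_\Pi(G)\to\Pi w$ in $L^2$. ∎

### B.3 Proof of Theorem 3

We first show that one sufficiently flat correction forces the optimal model to fail.

**Lemma 11 (Specialization).** Suppose $r\ge D$. Let $W'\supseteq W$ be a subspace of dimension $s$ with projector $\Pi'$. Let $Q$ be an $\mathbb R^d$-valued polynomial of degree at most $D$ that is $k$-flat on $M$, where $1\le k\le D-1$. Suppose that $h(w)=Q(G_w)$ satisfies
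$$\kappa:=\mathbb E_\mu\operatorname{Tr}(\Pi'J_h(w))\ne0 .$$
Then along any sequence on which $n^{-k}=O(\sigma^2/n)$, we have $\liminf_n\mathbb E_\nu\mathcal R_n(P_n^\star;w)>0$ for every $\nu$ with a density on $W'$.

*Proof.* **Beating the unbiased risk.** Let $\rho_n=\sigma/\sqrt n$. All error terms below are measured in $L^2$ under the training distribution. Since $n^{-D/2}=o(\rho_n)$, (2) gives
$$P_{\Pi'}(G)-w=\sigma\Pi'\xi+o(\rho_n).$$
Let $\widetilde Q(G)=Q(G-\sigma^2E)$. By (1) and a Taylor expansion,
$$\widetilde Q(G)=Q(G(S,w))+\sigma J_h(w)\xi+\sigma^2\zeta\,\partial_cQ(G_w)+O(\sigma/n).$$
Flatness makes the first term $O(n^{-k/2})=O(\rho_n)$, so $\widetilde Q(G)=O(\rho_n)$.

The vector $\xi$ has mean zero given the task and the features. It also satisfies $\mathbb E[\xi\zeta]=0$ and $\mathbb E\xi\xi^\top=I/n$. Hence, for fixed $t$,
$$\mathcal L_n(P_{\Pi'}+t\widetilde Q)\le\frac{\sigma^2}{n}\big(s+2t\kappa+C't^2+o(1)\big),$$
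with $C'$ independent of $n$ and $t$. Choose $t$ small and of sign opposite to $\kappa$. Then for some $\delta\in(0,s)$ and all large $n$ in the sequence,
$$\mathcal L_n(P_n^\star)\le(s-\delta)\,\sigma^2/n .\tag{8}$$

**Forcing a bias.** Let $g_n(w)=\mathbb E[P_n^\star(G)\mid w]$, a polynomial of degree at most $2D$. Differentiating the Gaussian density of the labels gives
$$J_{g_n}(w)=\frac n\sigma\,\mathbb E\big[(P_n^\star(G)-w)\,\xi^\top\mid w\big].$$
The coordinates of $\sqrt n\,\xi$ are orthonormal. Bessel's inequality therefore yields $\|J_{g_n}(w)\|^2\le(n/\sigma^2)\,\mathcal R_n(P_n^\star;w)$.

By (8), $\mathbb E_\mu\|J_{g_n}\Pi'\|^2\le s-\delta$. So the bias $\beta_n(w)=g_n(w)-w$ satisfies
$$\big(\mathbb E_\mu\|J_{\beta_n}\Pi'\|^2\big)^{1/2}\ge\sqrt s-\sqrt{s-\delta}.$$
The left side is a seminorm on polynomial maps on $W'$ of degree at most $2D$. The $L^2(\nu)$ norm, restricted to a ball of positive $\nu$-mass, is a norm on that space. Thus $\mathbb E_\nu\|\beta_n\|^2$ is bounded away from zero. Finally, $\mathcal R_n(P_n^\star;w)\ge\|\beta_n(w)\|^2$. ∎

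*Proof of Theorem 3.* If $\sigma^2n^{D-2}\to0$, apply Corollary 2.

For the converse, we construct a $(D-1)$-flat correction. Let $\Pi_2'=\Pi-\Pi_1$, and let $\Delta_{11},\Delta_{12},\Delta_{21},\Delta_{22}$ be the blocks of $\Delta$ with respect to $\Pi_1$ and $\Pi_2'$. Put $u_0=\Pi_1b$ and $v_0=\Pi_2'b$. For $i\ge1$, put
$$u_i=-\Delta_{12}(-\Delta_{22})^{i-1}v_0,\qquad v_i=-\Delta_{21}(-\Delta_{11})^{i-1}u_0 .$$
These have degree $i+1$ in $G$. Write $u_{\le i}$ and $v_{\le i}$ for their partial sums. Since $D\ge4$, we may define
$$Q=\sum_{i+j\le D-3}u_i\,(v_0^\top v_j)+c\,u_{D-2},$$
which has degree at most $D$. We evaluate it at $G(I+\Delta,w)$, and write $O_t$ for $O(\|\Delta\|^t)$.

*Case $w\in V_1$.* Here $u_0=(I+\Delta_{11})w$ and $v_0=\Delta_{21}w$. Telescoping gives $v_{\le j}=\Delta_{21}(-\Delta_{11})^jw=O_{j+1}$. Also $u_i=O_{i+1}$ for $i\ge1$. Every term of
$$Q=\sum_{i\le D-3}u_i\,(v_0^\top v_{\le D-3-i})+c\,u_{D-2}$$
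is therefore $O_{D-1}$.

*Case $w\in\operatorname{range}(\Pi_2')$.* By symmetry, $u_{\le i}=O_{i+1}$, and $v_j=O_{j+1}$ for $j\ge1$. Moreover, $\|v_0\|^2-c=O_1$. Every term of
$$Q=\sum_{j=1}^{D-3}u_{\le D-3-j}\,(v_0^\top v_j)+(\|v_0\|^2-c)\,u_{\le D-3}+c\,u_{\le D-2}$$
is again $O_{D-1}$.

Thus $Q$ is $(D-1)$-flat on $M$. Setting $\Delta=0$ gives $h(w)=\|\Pi_2'w\|^2\,\Pi_1w$, so $\kappa=r\,\mathbb E_\mu\|\Pi_2'w\|^2>0$. Lemma 11 with $k=D-1$ and $W'=W$ gives the lower bound.

This bound also excludes pointwise convergence to zero. Each $\mathcal R_n(P_n^\star;\cdot)$ is a polynomial of degree at most $4D$, and for such polynomials pointwise convergence is locally uniform.

Finally, for $\sigma=0$ the model $P_\Pi+Q$ has training risk $O(n^{1-D})$. Its risk at $w\in W$ tends to $\|h(w)\|^2$, which is positive almost everywhere. ∎

### B.4 Proof of Theorem 4

Set $k=D-e+1$.

*Proof of (a).* **Flatness extends to every task.** We claim that almost surely, for each $k'$ with $k\le k'\le D+1$, a polynomial of degree at most $D$ that is $k'$-flat on $M$ is $k'$-flat on $\mathbb R^d$. For $k'=D+1$ this is Lemma 9.

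Otherwise, let $j=k'-1$ and $e'=D-j$, so that $1\le e'\le e$. Let $z_0$ consist of the first $j$ standard basis vectors with zero labels, and put $A_0=A(z_0)$. Almost surely each $V_l$ meets $A_0$ transversally. The intersections are independent uniformly random subspaces of $A_0$, of dimension $r'=r-j$.

Split the coordinates of $A_0$ into blocks of size $\lfloor r'/e'\rfloor$, with possibly one smaller block. Since $r'/e'\ge r/D\ge1$, there are at most $3Dd/r$ blocks. A monomial of degree $e'$ involves at most $e'$ blocks, whose union has at most $r'$ coordinates. So there are at most $(3Dd/r)^{e'}\le K$ coordinate subspaces of dimension $r'$ such that no nonzero form of degree $e'$ vanishes on all of them.

This property is a rank condition, so it holds almost surely for the subspaces $V_l\cap A_0$. It then holds for forms of lower degree, since these can be multiplied by a power of a linear form.

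Let $\mathcal P$ be the space of functions on $A_0$ that are polynomials of degree at most $e'$ in $(w,\|w\|^2)$. If $f\in\mathcal P$ vanishes on $M\cap A_0$, so do its homogeneous components in $w$. A component of degree $t>e'$ equals $\|w\|^{2(t-e')}$ times a form of degree $2e'-t\le e'$. Hence $f=0$. It follows that evaluation at some finite subset of $M\cap A_0$ is injective on $\mathcal P$.

For $z$ near $z_0$, identify $A(z)$ with $A_0$ by an affine isometry depending continuously on $z$. This preserves $\mathcal P$. By transversality, the evaluation points can be moved continuously within $M\cap A(z)$, and evaluation remains injective.

If $Q$ is $k'$-flat on $M$, then $\Phi_{z,\tau}$ therefore vanishes on all of $A(z)$ for $z$ near $z_0$. As at the end of Step 2 of Proposition 10, $Q$ is $k'$-flat everywhere. This proves the claim.

**Bounding the risk.** Let $Q=P-P_I$ and $Q^{(i)}=\partial_c^iQ^\sigma$. For each $j\le D$, apply the claim with $k'=\max\{k,j+1\}$, and then use (∗), Lemma 7 and (3). For all $w'\in\mathbb R^d$, this gives
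$$n^{-j}(\sigma^4/n)^i\,|Q^{(i)}_j(\cdot;w')|^2\le C(1+\|w'\|)^{4D}\,n^{k-1}\mathcal E .\tag{9}$$

On a test prompt, let $\widehat w=S^{-1}b$ and $\widehat\sigma^2=c-b^\top S^{-1}b$. Then $G=G(S,\widehat w)+\widehat\sigma^2E$, so
$$Q(G)=\sum_{i,j}\frac{(\widehat\sigma^2-\sigma^2)^i}{i!}\,Q_j^{(i)}(\Delta;\widehat w).$$
Since $n\widehat\sigma^2/\sigma^2$ is chi-squared with $n-d$ degrees of freedom, $\widehat\sigma^2-\sigma^2=O(\sigma^2/\sqrt n)$ in every $L^p$. By the standard bounds on inverse Wishart moments, any fixed moment of $\widehat w=w+\sigma S^{-1}\xi$ is bounded for large $n$.

Hölder's inequality and (9) give $\mathbb E\|Q(G)\|^2\le C_wn^{k-1}\mathcal E$. Together with (2), this is the stated inequality. For $P_n^\star$ we have $\mathcal E=O(n^{-a-1}+n^{-D})$, while $k-1=\min\{\lceil a\rceil,D-1\}$. The bound therefore tends to zero. ∎

*Proof of (b).* If $e=1$, then $Kr<d$ and $W\ne\mathbb R^d$. Projecting the output onto $W$ cannot increase the training risk, so by uniqueness $P_n^\star$ takes values in $W$. Its risk at $w$ is then at least $\operatorname{dist}(w,W)^2$.

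Now let $e\ge2$, so that $k=\lceil a\rceil+1\le D-1$. Forms of degree $e$ make up a space of dimension $\binom{d+e-1}{e}$, and vanishing on one subspace imposes $\binom{r+e-1}{e}$ linear conditions. Since $e\le r$, the ratio of these numbers exceeds $(d/2r)^e\ge K$. So some nonzero form of degree $e$ vanishes on $M$.

Let $f$ be a nonzero form of least degree vanishing on $M$. By minimality, some partial derivative $\partial_if$ is not identically zero on some $V_l$. Its expectation under $\mathcal N(m_l,\Pi_l)$ is a nonzero polynomial in $m_l\in V_l$, because Gaussian smoothing preserves the leading term. Hence $\mathbb E_\mu\partial_if\ne0$ almost surely.

Let the $i$th coordinate of $Q$ be the Taylor polynomial of order $k-1$ in $\Delta$ of $f((I+\Delta)^{-1}b)$, and let its other coordinates be zero. Then $\deg Q\le e+k-1=D$. At $G(I+\Delta,w)$, the $i$th coordinate equals $f(w)+O(\|\Delta\|^k)$. So $Q$ is $k$-flat on $M$, and $\operatorname{Tr}J_h=\partial_if$.

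Since $n^{-k}\le n^{-a-1}=\sigma^2/n$, Lemma 11 applies with $W'=\mathbb R^d$. ∎

### B.5 Auxiliary Results

**Lemma 12 (Expressivity).** The three facts stated in Section 2.3 hold.

*Proof.* **Fact 1.** By induction, $h_i^\ell=M_\ell(G)z_i$ for a matrix polynomial $M_\ell$, with
$$M_{\ell+1}=M_\ell+\sum_\alpha W_V^{\ell,\alpha}M_\ell GM_\ell^\top W_{KQ}^{\ell,\alpha}M_\ell .$$
Its degree is at most $D_\ell$, where $D_0=0$ and $D_{\ell+1}=3D_\ell+1$. Hence $D_L=D$.

**Fact 2.** Embedding $\Pi x$ in place of $x$ reduces the claim to $\Pi=I$. Let $F=I-S$, $A=F^{D_\ell}$ and $N=\sum_{j<D_\ell}F^j$, so that $SN=I-A$. We maintain the token state $(x,y,p,t,o)$, where
$$p=Ax,\qquad t=Nx,\qquad o=x^\top Nb .$$
Initially $p=x$, $t=0$ and $o=0$.

With $B=N+AN+A^2=\sum_{j\le2D_\ell}F^j$, the next matrices are $A-SBA$ and $N+BA$. Write $\langle\cdot\rangle$ for the average over the examples. Then
$$\langle xt^\top\rangle=I-A,\qquad\langle(x+p)t^\top\rangle=I-A^2,\qquad\langle(y-o)x\rangle=Ab .$$
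The required updates are therefore
$$\begin{aligned}
p&\leftarrow p-\langle xt^\top\rangle p-\langle p(t+p)^\top\rangle p,\\
o&\leftarrow o+\langle yt^\top\rangle p+\langle(y-o)(t+p)^\top\rangle p,\\
t&\leftarrow 3t+p-\langle(2x+p)t^\top\rangle t-\langle(x+p)t^\top\rangle p .
\end{aligned}$$
They use three heads, with key–query pairs $(t,p)$, $(t+p,p)$ and $(t,t)$. The tokenwise map $t\mapsto3t+p$ is an invertible linear change of the state, so it can be absorbed into the weights. The width is $3d+2$, and the output is $o$.

**Fact 3.** Reserve one coordinate for each pair $(\phi,\alpha)$, where $\phi$ is a monomial in $G$ of degree at most $D$ and $\alpha\le d+1$. Suppose that after layer $\ell$ this coordinate of token $i$ holds $\phi(G)z_{i\alpha}$ if $\deg\phi\le D_\ell$, and zero otherwise.

A monomial of degree in $(D_\ell,3D_\ell+1]$ factors as $\phi_1\phi_2\phi_3G_{\beta\gamma}$ with each $\deg\phi_t\le D_\ell$. One head with rank-one weights computes
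$$\langle\phi_1z_\beta\cdot\phi_2z_\gamma\rangle\,\phi_3z_{i\alpha}=\phi_1\phi_2\phi_3G_{\beta\gamma}\,z_{i\alpha}$$
and writes it to its reserved coordinate. This completes the induction. A linear readout then gives any $x_{n+1}^\top P(G)$ with $\deg P\le D$. ∎
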